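# The Price of Dimension for Approachability with Partial Monitoring and Observed Flags

Claude

*Autonomous unpublished manuscript*

**Abstract.** With full monitoring and payoffs in the Euclidean unit ball, Blackwell's strategy comes within $2/\sqrt n$ of any approachable convex set after $n$ stages. With partial monitoring, and when the distributions of the signals (the flags) are observed, the primal strategy of Mannor, Perchet and Stoltz comes within $2\sqrt{d/n}$ of any approachable orthant of $\mathbb R^d$. They handle polytopes by an affine reduction to orthants. We study how far these results can be improved, in the same setting and for a known horizon. For orthants their bound is tight for their strategy, but the optimal worst-case rate is of order $\min\{1,\sqrt{(\ln d)/n}\}$. This improvement does not survive a change of coordinates. For polytopes with $L$ facets and $n\ge L$, the optimal worst-case rate is $L^{1/2-o(1)}/\sqrt n$, already for linear images of an orthant. The examples come from a nonnegative factorization that certifies the Schwartz–Zippel lemma. For general convex sets the rate is of order $\min\{1,\sqrt{d/n}\}$. All lower bounds use deterministic signals that do not depend on the player's action.

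## 1 Introduction

The approachability theorem of Blackwell (1956) comes with a rate that ignores almost everything about the game. If payoffs have Euclidean norm at most $1$, the distance to an approachable convex set is at most $2/\sqrt n$, whatever the dimension, the number of actions and the shape of the set.

Mannor, Perchet and Stoltz (2013), henceforth MPS, carried Blackwell's primal condition and his strategy over to partial monitoring. For an orthant, they replace the set of payoffs compatible with the observations by its upper-right corner. This corner may have norm $\sqrt d$, and their bound with observed flags is $2\sqrt{d/n}$. They then rewrite a polytope with $L$ facets as an orthant of $\mathbb R^L$, and a general convex set as an orthant in a function space.

We ask whether the factor $\sqrt d$ is necessary, and whether polytopes are really as easy as orthants. The answer to both questions is no. For orthants, a different choice of half-spaces in the same primal condition replaces $\sqrt d$ by $\sqrt{\ln d}$, which is optimal. For an orthant whose axes are not orthogonal, on the other hand, every strategy may have to pay a factor $d^{1/2-o(1)}$. This lower bound is our main result.

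**Outline.** Section 2 fixes the model and introduces the games behind the minimax lower bounds. Section 3 compares our results with earlier ones. Section 4 gives the optimal rate for orthants, and Section 5 shows that projecting upper-right corners does not attain it. Section 6 contains the construction for polytopes. Section 7 treats general convex sets and supplies the upper bound for polytopes.

## 2 Model and preliminaries

### Model and notation

A player and Nature have finite action sets $\mathcal I$ and $\mathcal J$. The payoff function $r:\mathcal I\times\mathcal J\to\mathbb R^d$ and the signaling structure $H:\mathcal I\times\mathcal J\to\Delta(\mathcal H)$, with $\mathcal H$ finite, are extended multilinearly. Norms are Euclidean unless indicated otherwise, and $d_{\mathcal C}$ is the distance to $\mathcal C$. **Throughout, $\|r(i,j)\|\le1$ for all $i,j$.**

The *flag* of $y\in\Delta(\mathcal J)$ is $\mathbf H(y)=(H(i,y))_{i\in\mathcal I}$, and $\mathcal F$ is the set of flags. The payoffs compatible with $x\in\Delta(\mathcal I)$ and $h\in\mathcal F$ form the set
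$$\overline m(x,h)=\{r(x,y):\ \mathbf H(y)=h\}.$$
By linearity, for all $\alpha\in[0,1]$,
$$\begin{aligned}\overline m(\alpha x+(1-\alpha)x',h)&\subseteq \alpha\,\overline m(x,h)+(1-\alpha)\,\overline m(x',h),\\ \alpha\,\overline m(x,h)+(1-\alpha)\,\overline m(x,h')&\subseteq \overline m(x,\alpha h+(1-\alpha)h').\end{aligned}\tag{1}$$

We use the protocol in which MPS state their bound. At stage $t$ the player chooses $x_t$, Nature chooses $y_t$, and the player then observes $h_t=\mathbf H(y_t)$. The average payoff is $\bar r_n=\frac1n\sum_{t\le n}r(x_t,y_t)$. For a horizon $n$ known to both sides, let
$$v_n(r,H,\mathcal C)=\inf_{\text{player}}\ \sup_{\text{Nature}}\ \mathbb E\,d_{\mathcal C}(\bar r_n).$$

We consider three classes of targets:

- the orthants $\mathcal C_{\rm orth}(a)=a-\mathbb R_+^d$, with $a\in\mathbb R^d$;
- the intersections of at most $L$ closed half-spaces, in any dimension (called polytopes, as in MPS);
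- the closed convex subsets of $\mathbb R^d$.

The suprema of $v_n$ over all finite games and all approachable targets in these classes are denoted by $V_n^{\rm orth}(d)$, $V_n^{\rm poly}(L)$ and $V_n^{\rm conv}(d)$. We write $z^+=\max\{z,0\}$, $z^-=(-z)^+$, and
$$\rho_n(u)=\min\{1,\sqrt{u/n}\}.$$

### Two characterizations of approachability

**Dual characterization.** Perchet (2011) proved that a closed convex set $\mathcal C$ is approachable if and only if
$$\forall h\in\mathcal F,\ \exists x\in\Delta(\mathcal I),\qquad \overline m(x,h)\subseteq\mathcal C.\tag{2}$$
Such a set meets the unit ball, so $d_{\mathcal C}(\bar r_n)\le2$ under any strategy.

**Primal characterization.** The upper-right corner $R(x,h)$ has coordinates $R_k(x,h)=\max\{\omega_k:\omega\in\overline m(x,h)\}$. By Theorem 2 of MPS, $\mathcal C_{\rm orth}(a)$ is approachable if and only if
$$\forall w\in\mathbb R_+^d,\ \exists x\in\Delta(\mathcal I),\ \forall h\in\mathcal F,\qquad \langle w,R(x,h)-a\rangle\le0.\tag{3}$$

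### Games with a hidden comparator

Let $\Sigma=\{-1,1\}^m$ and $\Theta=\{\pm e_1,\dots,\pm e_m\}\subset\mathbb R^m$. A *hidden-comparator game of order $m$* has $\mathcal I=\Sigma$ and $\mathcal J=\Theta\times\Sigma$. When Nature plays $(\theta,\sigma)$, the signal is $\theta$.

A flag $h$ is thus a law on $\Theta$. Let $\bar\theta$ be its mean and let $i(h)\in\Sigma$ be a sign vector of $\bar\theta$. Then
$$\bar\theta_k\,(u-i_k(h))\le0\qquad\text{for all }k\le m,\ u\in\{-1,1\}.\tag{4}$$
For $x\in\Delta(\Sigma)$, let $\hat x\in[-1,1]^m$ be its mean. The next lemma is the usual random-sign lower bound on regret (see Cesa-Bianchi and Lugosi, 2006).

**Lemma 1.** *Suppose that in a hidden-comparator game of order $m$, for some $\kappa>0$, all $\sigma\in\Sigma$ and all sequences $(x_t,\theta_t)$,*
$$d_{\mathcal C}\Big(\frac1n\sum_{t=1}^n r\big(x_t,(\theta_t,\sigma)\big)\Big)\ \ge\ \frac1{\kappa n}\sum_{t=1}^n\langle\theta_t,\sigma-\hat x_t\rangle .\tag{5}$$
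*Then $v_n(r,H,\mathcal C)\ge\rho_n(m)/(2\kappa)$.*

*Proof.* Before play starts, Nature draws independent uniform signs $\varepsilon_1,\dots,\varepsilon_n$. It sets $\theta_t=\varepsilon_te_{k_t}$, where $k_t$ cycles through $1,\dots,m$, and takes for $\sigma$ a sign vector of $\sum_t\theta_t$. At stage $t$ it plays the pure action $(\theta_t,\sigma)$.

The player has seen only $\theta_1,\dots,\theta_{t-1}$ when choosing $x_t$, so $\mathbb E\langle\theta_t,\hat x_t\rangle=0$. The sum in (5) therefore has expectation $\mathbb E\|\sum_t\theta_t\|_1$. This equals $n$ if $n\le m$. Otherwise each coordinate is used $N\ge n/(2m)$ times. A sum of $N$ independent signs has expected absolute value at least $\sqrt{N/2}$ (Szarek, 1976), so the expectation is at least $\sqrt{mn}/2$. ∎

**Remark 1.** The same proof applies in the ordinary protocol, where only signals are seen and realized payoffs are averaged. Conversely, suppose that the signal is a deterministic function of Nature's action $j_t$. Our upper bounds then apply in the ordinary protocol with $y_t=\delta_{j_t}$. Passing to realized payoffs adds at most $1/\sqrt n$ in expectation, by orthogonality of martingale increments.

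## 3 Related literature and contributions

### Known rates

**Concerning the horizon.** For polytopes, Mannor, Perchet and Stoltz (2014) obtained the rate $n^{-1/5}$ without observing flags. Kwon and Perchet (2017) obtained the optimal exponents: $n^{-1/3}$ in general, and $n^{-1/2}$ for signals independent of the player's action. The constants in these bounds depend on the game. For linear set-valued games with $I$ and $J$ actions, for instance, the former paper gives $2\sqrt{IJ/n}$.

**Concerning the dimension.** The closest result is the bound $V_n^{\rm orth}(d)\le2\sqrt{d/n}$ of MPS. They improve it to $2/\sqrt n$ when every corner is itself a compatible payoff. Exponential weights keep the *largest* violation of a constraint of order $\sqrt{(\ln d)/n}$; see Perchet (2015) and, for convex–concave payoffs, Lee, Noarov, Pai and Roth (2021). A direct conversion to Euclidean distance costs a further factor $\sqrt d$. Rakhlin, Sridharan and Tewari (2011) prove martingale lower bounds for approachability in normed spaces. These concern full monitoring, where the Euclidean rate is dimension-free.

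### Results of this paper

The table gives the orders of magnitude for $n\ge d$, respectively $n\ge L$. The theorems themselves also cover shorter horizons.

| Target | Worst-case distance | Reference |
|---|---|---|
| Orthant of $\mathbb R^d$, best strategy | $\sqrt{(\ln d)/n}$ | Theorem 1 |
| Orthant of $\mathbb R^d$, strategy of MPS | $\sqrt{d/n}$ | Proposition 1 |
| Polytope with $L$ facets, best strategy | $L^{1/2-o(1)}/\sqrt n$ | Theorem 2 |
| Convex set of $\mathbb R^d$, best strategy | $\sqrt{d/n}$ | Theorem 3 |

For polytopes the two bounds differ by a factor $L^{O(1/\ln\ln L)}$, which we do not remove. The games in the minimax lower bounds may have exponentially many actions. We make no claim about the additional cost of estimating flags from random signals.

## 4 The optimal rate for orthants

**Theorem 1.** *For all $d\ge2$ and $n\ge1$,*
$$\tfrac18\,\rho_n(\lfloor\log_2d\rfloor)\ \le\ V_n^{\rm orth}(d)\ \le\ 20\,\rho_n(\ln 2d).$$
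*The upper bound holds for every sequence $(y_t)$, under a deterministic strategy that solves one instance of (3) per stage.*

The player observes the corners, which may be long, while the true payoffs are short but hidden. We therefore need an update whose guarantee holds for *every* sequence lying below the observed one, with a second-order term evaluated on that lower sequence. The Prod update of Cesa-Bianchi, Mansour and Stoltz (2007) has this property. We run it at several learning rates, as do Gaillard, Stoltz and van Erven (2014) and Koolen and van Erven (2015). We also cap the weights, which makes large learning rates affordable.

**Description of the strategy.** Let $\lambda=\ln2d$. We may assume $n\ge16\lambda$, since otherwise the trivial bound $2$ suffices. Put $B=\sqrt{n/\lambda}\ge4$ and
$$\mathcal B=\{2^{-j}B:\ 0\le j\le\lceil\tfrac12\log_2d\rceil\},\qquad \mathcal B_k=\{b\in\mathcal B:\ b\ge4a_k\}.$$
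For each $k\le d$ and $b\in\mathcal B_k$, start with the weight $K_{1,k,b}=e^{-\lambda}$. At stage $t$, play the action $x_t$ given by (3) for the vector
$$w_{t,k}=\sum_{b\in\mathcal B_k}b\,K_{t,k,b}.$$
After observing $h_t$, set $U_{t,k}=R_k(x_t,h_t)-a_k$ and
$$\xi_{t,k,b}=\max\{U_{t,k}/b,\,-\tfrac12\},\qquad K_{t+1,k,b}=\min\{1,\ K_{t,k,b}(1+\xi_{t,k,b})\}.$$

*Proof of Theorem 1.* Write $r_t=r(x_t,y_t)$ and $u_{t,k}=r_{t,k}-a_k$, so that $u_{t,k}\le U_{t,k}$. Let
$$S_k=\sum_tu_{t,k},\qquad Q_k=\sum_tu_{t,k}^2,\qquad G_{k,b}=b^2\sum_tK_{t,k,b}\,\xi_{t,k,b}.$$

*A lower bound on each $G_{k,b}$.* We drop the indices $k,b$ and claim that
$$G\ge-b^2e^{-\lambda}\qquad\text{and}\qquad G\ge bS-Q-\lambda b^2.\tag{6}$$
The first inequality follows by summing $K_t\xi_t\ge K_{t+1}-K_t$.

For the second, the function $\psi(z)=z-\ln z$ is minimal at $1$, so $\psi(K_{t+1})\le\psi(K_t(1+\xi_t))$. Equivalently,
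$$K_t\xi_t-\ln(1+\xi_t)\ge\psi(K_{t+1})-\psi(K_t).$$
The right-hand sides sum to at least $1-\psi(e^{-\lambda})\ge-\lambda$. Next, $\ln(1+\xi_t)\ge z-z^2$ for every $z\le U_t/b$. Indeed, if $z\ge-1/2$, then $\ln(1+\xi_t)\ge\ln(1+z)\ge z-z^2$. If $z<-1/2$, then $z-z^2<-3/4<\ln(1/2)\le\ln(1+\xi_t)$. Taking $z=u_t/b$ proves (6).

*An upper bound on their sum.* We use $K_{t,k,b}\le1$ and $-U_{t,k}\le a_k-r_{t,k}\le b/4+|r_{t,k}|$ to get
$$\begin{aligned}b^2K_{t,k,b}\,\xi_{t,k,b}&=bK_{t,k,b}\big(U_{t,k}+(-U_{t,k}-b/2)^+\big)\\&\le bK_{t,k,b}\,U_{t,k}+b\,(|r_{t,k}|-b/4)^+ .\end{aligned}$$
Summed over $k$ and $b$, the first terms give $\langle w_t,U_t\rangle\le0$. For the second terms, the intervals $(b/2,b]$ are disjoint, so for $z\ge0$,
$$\sum_{b\in\mathcal B}b\,(z-b/4)^+\le2\int_0^\infty(z-\beta/4)^+\,\mathrm d\beta=4z^2 .$$
Since $\|r_t\|\le1$, we obtain
$$\sum_{k,b}G_{k,b}\le4n.\tag{7}$$

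*One scale for each violated coordinate.* Let $A=\{k:S_k>0\}$ and $Z=(\sum_{k\in A}S_k^2)^{1/2}$. The distance to be bounded is $Z/n$, and we may assume $Z>0$.

For $k\in A$ we have $a_k<\bar r_{n,k}$, hence $\sum_{k\in A}(a_k^+)^2\le1$. The orthant meets the unit ball, hence $\sum_k(a_k^-)^2\le1$. It follows that
$$\sum_{k\in A}Q_k\le(1+\sqrt2)^2n\le6n.$$

For $k\in A$, let $b_k$ be the smallest element of $\mathcal B$ that is at least $\max\{BS_k/Z,\,4a_k\}$. It exists because $4a_k\le4\le B$, and it belongs to $\mathcal B_k$. The smallest element of $\mathcal B$ is at most $B/\sqrt d$, so
$$\sum_{k\in A}b_k^2\le\sum_{k\in A}\Big(\frac{4B^2S_k^2}{Z^2}+64(a_k^+)^2+\frac{B^2}d\Big)\le5B^2+64\le9B^2 .$$
Apply the second inequality of (6) to the pairs $(k,b_k)$ and the first to all other pairs. With (7) and $\sum_{b\in\mathcal B}b^2\le\frac43B^2$, this gives
$$4n\ \ge\ BZ-6n-9\lambda B^2-\tfrac43\,d\,B^2e^{-\lambda}\ =\ BZ-15n-\frac{2n}{3\lambda}.$$
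Thus $Z/n\le20/B$, which is the upper bound.

*The lower bound.* Let $m=\lfloor\log_2d\rfloor$ and label $2^m$ of the coordinates of $\mathbb R^d$ by $\Sigma$. Consider the hidden-comparator game with
$$r\big(i,(\theta,\sigma)\big)=\tfrac14\big(2+\langle\theta,\sigma-i\rangle\big)\,e_\sigma,\qquad a=(\tfrac12,\dots,\tfrac12).$$
The scalar factor lies in $[0,1]$. Whatever $\sigma$ is, coordinate $\tau$ of the payoff is at most $\frac14(2+\langle\theta,\tau-i\rangle)$. By (4), the response $i(h)$ satisfies (2). Looking at coordinate $\sigma$ gives (5) with $\kappa=4$, and Lemma 1 applies. ∎

## 5 Intermezzo: projecting the upper-right corners

At stage $t+1$, the strategy of MPS applies (3) with $w=\big(\sum_{s\le t}(R(x_s,h_s)-a)\big)^+$. We show that its factor $\sqrt d$ appears in the true payoffs, so that no sharper analysis can remove it. In the example, the strategy reduces to the regret matching of Hart and Mas-Colell (2000) with one action counted $d-1$ times.

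**Proposition 1.** *For each $d\ge2$ there is a game with two signals and two actions for the player, and an approachable orthant of $\mathbb R^d$, with the following property. Against the strategy of MPS, with any deterministic tie-breaking, some sequence of actions of Nature keeps $\bar r_n$ at distance at least $\rho_n(d)/28$ from the orthant for all $n\ge144$.*

*Proof.* Identify $\Delta(\mathcal I)$ with $[0,1]$. Nature chooses $(\varepsilon,k)\in\{-1,1\}\times\{1,\dots,d\}$, and the signal is $\varepsilon$. Put $g_1(x,\varepsilon)=\varepsilon(1-x)$ and $g_k(x,\varepsilon)=-\varepsilon x$ for $k\ge2$. Let
$$r\big(x,(\varepsilon,k)\big)=\tfrac12\big(1+g_k(x,\varepsilon)\big)e_k,\qquad a=(\tfrac12,\dots,\tfrac12).$$
For a flag with mean $\bar\varepsilon$ we have $R_k-a_k=g_k(x,\bar\varepsilon)/2$. The response $x=\mathbf 1\{\bar\varepsilon\ge0\}$ satisfies (2).

Let $q=d-1$, and let $X$ and $Y$ be the running sums of $g_1$ and $g_2$. Applying (3) to both signs shows that the strategy must choose $x$ with
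$$X^+(1-x)=q\,Y^+x.\tag{8}$$
Nature always takes $k=1$. It takes $\varepsilon=-1$ if $x\ge1/2$ (a *high* stage) and $\varepsilon=1$ otherwise (a *low* stage). The distance after $n$ stages is then $X^+/(2n)$.

Consider the convex potential $P=(X^+)^2+q(Y^+)^2$. By (8) its first-order variation vanishes. If $Y'$ is the next value of $Y$, then $P$ increases by at least
$$q\big[((Y')^+)^2-(Y^+)^2-2Y^+(Y'-Y)\big]\ \ge\ 0 .$$
After the first stage $P>0$, so from then on $Y\le0$ forces $x=1$. Low stages therefore start from $Y\ge0$, and $Y\ge-1/2$ at all times. At a high stage the bracket equals $x^2$ if $Y\ge0$, and $(Y+1)^2$ if $Y<0$. Each high stage thus adds at least $q/4$ to $P$.

We also have $qY\le X^++q+\frac12$ at all times. A low stage increases $X$ and does not increase $Y$. Before a high stage, (8) gives $qY\le X^+$; the stage then raises $Y$ by at most $1$ and lowers $X$ by at most $1/2$. Consequently $Y^+\le X^+/q+3/2$, and $P\le3(X^+)^2+9q/2$.

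If at least $n/4$ stages are high, then
$$3(X^+)^2\ge q\,(n/16-9/2)\ge qn/32\ge dn/64,$$
so $X\ge\sqrt{dn}/14$. Otherwise $X\ge\frac12\cdot\frac{3n}4-\frac12\cdot\frac n4=\frac n4$. Both cases give the claim. ∎

## 6 Lower bounds for polytopes

A *skewed orthant* of $\mathbb R^L$ is the image of $\mathbb R_-^L$ under an invertible linear map. It has exactly $L$ facets.

**Theorem 2.** *For all $L$ and $n$, one has $V_n^{\rm poly}(L)\le18\,\rho_n(L)$. Conversely, for every sufficiently large $L$ there are two hidden-comparator games with payoffs in the unit ball of $\mathbb R^L$, each with an approachable skewed orthant as target, that satisfy respectively, for all $n\ge1$,*
$$\text{(a)}\quad v_n\ge L^{-c/\ln\ln L}\,\rho_n(L),\qquad\qquad\text{(b)}\quad v_n\ge\tfrac1{32}\,\rho_n\big(L^{1/2-o(1)}\big).$$
*Here $c$ is an absolute constant, and the $o(1)$ term depends only on $L$.*

Part (a) identifies the exponent of $L$. Part (b) shows that even a constant accuracy can require $L^{1/2-o(1)}$ stages, whereas $O(\ln L)$ stages suffice for an orthant. The upper bound is proved in Section 7.

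The lower bound of Theorem 1 spent one facet on each of the $2^m$ comparators. Here we can afford only about $m$ facets. Each comparator will correspond to a nonnegative combination of facet normals, and the following object lets these combinations share facets.

**Definition 1.** Let $\Gamma\ge2$. An *$(m,\Gamma)$-certificate of size $N$* consists of unit vectors $(s_\sigma)_{\sigma\in\Sigma}$ in some Euclidean space, and of vectors $\pi(k,\sigma),\chi(\tau)\in\mathbb R_+^N$, such that for all $k\le m$ and $\sigma,\tau\in\Sigma$,
$$\Gamma\big(1-\langle s_\sigma,s_\tau\rangle\big)-|\sigma_k-\tau_k|=\langle\pi(k,\sigma),\chi(\tau)\rangle.\tag{9}$$

Nonnegativity of the left-hand side says that $(s_\sigma)$ is a spherical code. The identity asks for a short proof of this fact, in the form of a nonnegative factorization as in Yannakakis (1991).

### From certificates to games

**Lemma 2.** *Suppose that an $(m,\Gamma)$-certificate of size $N$ exists, and let $L\ge N+2m$. Then some hidden-comparator game with payoffs in the unit ball of $\mathbb R^L$ has an approachable skewed orthant for which $v_n\ge\rho_n(m)/(8\Gamma)$ for all $n$.*

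*Proof.* Padding with zeros, we may assume $L=N+2m$.

*Payoffs in facet coordinates.* Index the coordinates of $\mathbb R^L$ by the integers $l\le N$ and the pairs $(k',u)\in\{1,\dots,m\}\times\{-1,1\}$. For $\theta=\varepsilon e_k$, define $g=g(i,(\theta,\sigma))$ by
$$g_l=-\pi_l(k,\sigma),\qquad g_{(k',u)}=\mathbf 1\{k'=k\}\,\big(\varepsilon(\sigma_k-i_k)-|u-\sigma_k|\big).$$
Then $g_l\le0$, and $g_{(k',u)}\le\theta_{k'}(u-i_{k'})$ because $\varepsilon(\sigma_k-u)\le|u-\sigma_k|$. By (4), the response $i(h)$ satisfies (2) for the payoff $g$ and the target $\mathbb R_-^L$. Hence, for every invertible linear map $T$, the set $T(\mathbb R_-^L)$ is approachable for the payoff $Tg$.

*One normal vector per comparator.* Define $\Lambda(\tau)\in\mathbb R_+^L$ by $\Lambda_l(\tau)=\chi_l(\tau)$ and $\Lambda_{(k',u)}(\tau)=\mathbf 1\{\tau_{k'}=u\}$. When we apply (9), the two terms $|\sigma_k-\tau_k|$ cancel and leave
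$$\big\langle\Lambda(\tau),g(i,(\theta,\sigma))\big\rangle=\langle\theta,\sigma-i\rangle-\Gamma\big(1-\langle s_\sigma,s_\tau\rangle\big).\tag{10}$$
The right-hand side is the inner product of $\tilde s_\tau=(s_\tau,1)$ with
$$\omega(i,\theta,\sigma)=\big(\Gamma s_\sigma,\ \langle\theta,\sigma-i\rangle-\Gamma\big).\tag{11}$$
These vectors satisfy $\|\tilde s_\tau\|^2=2$ and $\|\omega(i,\theta,\sigma)\|^2\le\Gamma^2+(\Gamma+2)^2\le5\Gamma^2$.

*Choice of the axes.* For $\eta>0$ and $z\in\mathbb R^L$, let
$$\mathcal Q(z)=\eta\|z\|^2+\min_\omega\Big\{\|\omega\|^2+\sum_{\tau\in\Sigma}\big(\langle\Lambda(\tau),z\rangle-\langle\tilde s_\tau,\omega\rangle\big)^2\Big\}.$$
The minimizer is linear in $z$, so $\mathcal Q$ is a positive definite quadratic form. If $z$ is one of the finitely many payoffs $g(i,j)$, the choice (11) makes the sum over $\tau$ vanish. For small $\eta$ we therefore have $\mathcal Q(g(i,j))\le16\Gamma^2/3$ for all $i,j$. Choose $T$ with
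$$\|Tz\|^2=\frac{3}{16\Gamma^2}\,\mathcal Q(z),$$
and set $r=Tg$ and $\mathcal C=T(\mathbb R_-^L)$. The payoffs $r$ lie in the unit ball.

For arbitrary $z$ and $\tau$, let $\omega$ be the minimizer in $\mathcal Q(z)$. By the Cauchy–Schwarz inequality,
$$\langle\Lambda(\tau),z\rangle\le\sqrt2\,\|\omega\|+\big|\langle\Lambda(\tau),z\rangle-\langle\tilde s_\tau,\omega\rangle\big|\le\sqrt{3\mathcal Q(z)}=4\Gamma\|Tz\|.$$

*Conclusion.* Suppose that Nature keeps $\sigma$ fixed, and let $\bar g_n$ be the average of the $g(x_t,(\theta_t,\sigma))$. For each $z\in\mathbb R_-^L$,
$$4\Gamma\|T\bar g_n-Tz\|\ge\langle\Lambda(\sigma),\bar g_n-z\rangle\ge\langle\Lambda(\sigma),\bar g_n\rangle=\frac1n\sum_{t=1}^n\langle\theta_t,\sigma-\hat x_t\rangle,$$
where the equality is (10) with $\tau=\sigma$. This is (5) with $\kappa=4\Gamma$, and Lemma 1 concludes. ∎

### Small certificates from polynomials

We encode $\sigma$ by its low-degree extension. The induction of Schwartz (1980) and Zippel (1979) shows that distinct extensions differ at many points. Each of its steps involves a single axis-parallel line, and this locality gives the factorization.

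Using one variable per local codeword is the device of linear-programming decoding (Feldman, Wainwright and Karger, 2005). Sum-of-squares certificates of distance appear, for another purpose, in Jeronimo, Srivastava and Tulsiani (2023).

**Lemma 3.** *Let $q$ be an odd prime, and let $1\le D\le q$ and $p\ge1$ be integers. There is an $(m,\Gamma)$-certificate of size $N$ with*
$$m=D^p,\qquad \Gamma=2\gamma^p\ \ \text{where}\ \ \gamma=\frac q{q-D+1},\qquad N=p\,q^{p+D-1}.$$

*Proof.* Identify the indices $k$ with the points $(k_1,\dots,k_p)$ of $\{0,\dots,D-1\}^p\subseteq\mathbb F_q^p$. Let $f_\sigma$ be the polynomial over $\mathbb F_q$ of degree less than $D$ in each variable with $f_\sigma(k)=\sigma_k$ for all $k$. Define the unit vectors
$$s_\sigma=q^{-p/2}\sum_{z\in\mathbb F_q^p}e_{(z,f_\sigma(z))}\ \in\ \mathbb R^{\mathbb F_q^p\times\mathbb F_q}.$$

Index the coordinates of $\mathbb R^N$ by the pairs $(\ell,P)$, where $\ell$ is an axis-parallel line of $\mathbb F_q^p$ and $P$ is a univariate polynomial of degree less than $D$. We view the restriction $f_\tau|_\ell$ as a polynomial in the free coordinate of $\ell$, and set
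$$\chi_{\ell,P}(\tau)=\mathbf 1\{f_\tau|_\ell=P\}.$$

Given $k$, consider for $1\le j\le p$ and $z\in\mathbb F_q^{j-1}$ the line
$$\ell=\{(z,\zeta,k_{j+1},\dots,k_p):\ \zeta\in\mathbb F_q\}.$$
These lines are distinct. On them, set
$$\pi_{\ell,P}(k,\sigma)=2\Big(\frac\gamma q\Big)^{j-1}\left[\frac{\#\{\zeta:P(\zeta)\ne f_\sigma|_\ell(\zeta)\}}{q-D+1}-\mathbf 1\{P(k_j)\ne f_\sigma|_\ell(k_j)\}\right],$$
and set $\pi_{\ell,P}(k,\sigma)=0$ on all other lines. The bracket is nonnegative, because distinct polynomials of degree less than $D$ agree on at most $D-1$ points.

It remains to check (9). For $0\le j\le p$, let $\delta_j$ be the fraction of the $z\in\mathbb F_q^j$ for which $f_\sigma$ and $f_\tau$ differ at $(z,k_{j+1},\dots,k_p)$. Since $q$ is odd, $2\delta_0=|\sigma_k-\tau_k|$. Also $\delta_p=1-\langle s_\sigma,s_\tau\rangle$. At $P=f_\tau|_\ell$, the average of the bracket over $z\in\mathbb F_q^{j-1}$ is $\gamma\delta_j-\delta_{j-1}$. Therefore
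$$\langle\pi(k,\sigma),\chi(\tau)\rangle=2\sum_{j=1}^p\gamma^{j-1}(\gamma\delta_j-\delta_{j-1})=2\gamma^p\delta_p-2\delta_0,$$
which is (9). ∎

*Proof of the lower bounds in Theorem 2.* Let $u=\ln L$ and $D=\lceil u/(\ln u)^2\rceil$. Take $\beta=2$ for (a) and $\beta=\lceil u\rceil$ for (b). By Bertrand's postulate there is a prime $q$ with $\beta D<q\le2\beta D$. In both cases $\ln q$ is of order $\ln u$, and so $D\ln q=O(u/\ln u)$.

For large $L$ there is thus a largest integer $p\ge1$ with $3p\,q^{p+D}\le L$. It satisfies $p\le u/\ln q=O(u/\ln u)$ and, by maximality,
$$u\ \ge\ p\ln q\ \ge\ u-(D+1)\ln q-\ln(3p+3)\ =\ u-O(u/\ln u).$$
The certificate of Lemma 3 has $N+2m\le3p\,q^{p+D}\le L$. Lemma 2 then gives a game with $v_n\ge\rho_n(m)/(8\Gamma)$ for all $n$.

In case (a) we have $\gamma\le2$, so $\Gamma\le2^{p+1}=L^{O(1/\ln\ln L)}$. Moreover $m\ge(q/4)^p=L^{1-O(1/\ln\ln L)}$. The claim follows from $\rho_n(m)\ge\sqrt{m/L}\;\rho_n(L)$.

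In case (b) we have $\gamma^{-p}\ge1-pD/q\ge1-p/u\ge1/2$ for large $L$, so $\Gamma\le4$. Moreover $\ln D/\ln q\to1/2$, so $m=L^{1/2-o(1)}$. ∎

**Remark 2.** Unboundedness of the target plays no role. One further half-space, chosen to contain the unit ball, cuts the skewed orthant down to a simplex. Condition (2) is preserved and distances do not decrease, so both lower bounds hold for simplices of $\mathbb R^L$.

## 7 The optimal rate for general convex sets

**Theorem 3.** *For all $d$ and $n$, one has $V_n^{\rm conv}(d)\le18\,\rho_n(d)$. For $d\ge3$, one also has $V_n^{\rm conv}(d)\ge\rho_n(d-2)/102$.*

The upper bound combines the support functions used by MPS with the backward induction of Rakhlin, Sridharan and Tewari (2011). We do not claim that the resulting strategy is efficient.

We use Dudley's inequality in the following form (van Handel, 2016, Corollary 5.25). Let $(Z_s)$ be a centered process with continuous paths on a compact Euclidean set with covering numbers $\mathcal N(\epsilon)$. If $\mathbb E\,e^{\alpha(Z_s-Z_{s'})}\le e^{\alpha^2n\|s-s'\|^2/2}$ for all $\alpha,s,s'$, then
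$$\mathbb E\max_sZ_s\le12\sqrt n\int_0^\infty\sqrt{\ln\mathcal N(\epsilon)}\,\mathrm d\epsilon .$$

*Proof of Theorem 3. The upper bound.* Let $\mathbb B$ be the unit ball of $\mathbb R^d$. Replacing $\mathcal C$ by $\mathcal C\cap\mathbb B$ preserves (2) and does not decrease distances. Write $\phi_{\mathcal D}(s)=\max_{\omega\in\mathcal D}\langle s,\omega\rangle$, and let $f_{x,h}=\phi_{\overline m(x,h)}-\phi_{\mathcal C}$, a continuous function on $\mathbb B$. Since $d_{\mathcal C}(\omega)=\max_{s\in\mathbb B}\{\langle s,\omega\rangle-\phi_{\mathcal C}(s)\}$, we have
$$n\,d_{\mathcal C}(\bar r_n)\le\max_{s\in\mathbb B}\sum_{t=1}^nf_{x_t,h_t}(s).$$

For continuous $F:\mathbb B\to\mathbb R$, define
$$W_n(F)=\max_{\mathbb B}F,\qquad W_{t-1}(F)=\min_{x\in\Delta(\mathcal I)}\ \sup_{h\in\mathcal F}\ W_t(F+f_{x,h}).$$
By (1), the map $x\mapsto f_{x,h}$ is pointwise convex. It is also Lipschitz in supremum norm, uniformly in $h$. By backward induction, each $W_t$ is nondecreasing, convex and $1$-Lipschitz in supremum norm, and the minima are attained. For convexity, note that $W_t(F+f_{x,h})$ is jointly convex in $(F,x)$. Playing the minimizers ensures $n\,d_{\mathcal C}(\bar r_n)\le W_0(0)$.

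Let $\mu$ range over the finitely supported laws on $\mathcal F$. The function $\mathbb E_{h\sim\mu}W_t(F+f_{x,h})$ is affine in $\mu$, and it is continuous and convex in $x$ on a compact convex set. The minimax theorem of Fan (1953) therefore gives
$$W_{t-1}(F)=\sup_\mu\ \min_x\ \mathbb E_{h\sim\mu}W_t(F+f_{x,h}).$$
Given $\mu$, let $x$ be the response that (2) assigns to the mean of $\mu$. The second inclusion in (1) yields $\mathbb E_{h\sim\mu}f_{x,h}\le0$ on $\mathbb B$.

Fix $\eta>0$, and choose at each stage an $(\eta/n)$-optimal $\mu$ together with this response. We obtain a finitely supported process $(h_t)$ and a predictable process $(x_t)$ such that
$$W_0(0)\le\eta+\mathbb E\max_{s}\sum_tf_{x_t,h_t}(s)\le\eta+\mathbb E\max_sZ_s,$$
where, with $\mathbb E_{t-1}$ the expectation given the past,
$$Z_s=\sum_{t=1}^n\Big(\phi_{\overline m(x_t,h_t)}(s)-\mathbb E_{t-1}\,\phi_{\overline m(x_t,h_t)}(s)\Big).$$

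These support functions are $1$-Lipschitz. Given the past, each increment of $Z_s-Z_{s'}$ thus lies in an interval of length $2\|s-s'\|$. Hoeffding's lemma gives the hypothesis of Dudley's inequality. We have $\mathcal N(\epsilon)\le(3/\epsilon)^d$ for $\epsilon<1$ and $\mathcal N(\epsilon)=1$ otherwise, so
$$\mathbb E\max_sZ_s\le12\sqrt{nd}\int_0^1\sqrt{\ln(3/\epsilon)}\,\mathrm d\epsilon\le12\sqrt{(1+\ln3)\,nd}\le18\sqrt{nd}.$$
Letting $\eta\to0$ and recalling the trivial bound $2$ proves the upper bound.

*The lower bound.* The number of facets is now unrestricted, so a code suffices and no certificate is needed. Let $m=d-2$. By comparison of volumes, the unit ball of $\mathbb R^m$ contains $2^m$ points at mutual distance at least $1/2$. Lifting them to the upper hemisphere gives unit vectors $s_\sigma\in\mathbb R^{m+1}$ with $\langle s_\sigma,s_\tau\rangle\le7/8$ for $\sigma\ne\tau$.

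With $\Gamma=16$, take the payoff $r=\omega/(\sqrt5\,\Gamma)$, where $\omega$ is defined by (11). Take the target
$$\mathcal C=\{z\in\mathbb R^d:\ \langle\tilde s_\tau,z\rangle\le0\ \text{ for all }\tau\in\Sigma\}.$$
We have
$$\langle\tilde s_\tau,\omega(i,\theta,\sigma)\rangle\le\langle\theta,\sigma-i\rangle-2\cdot\mathbf 1\{\sigma\ne\tau\}\le\langle\theta,\tau-i\rangle,$$
with equality throughout when $\tau=\sigma$. The inequality and (4) give (2). The equality gives (5) with $\kappa=16\sqrt{10}<51$, and Lemma 1 applies. ∎

### The upper bound for polytopes

Let $\mathcal C$ be an approachable intersection of at most $L$ half-spaces, and let $\Pi$ be the orthogonal projection onto the span of their normals. Then $d_{\mathcal C}(\omega)=d_{\Pi\mathcal C}(\Pi\omega)$ for all $\omega$. The payoffs $\Pi r$ lie in the unit ball of a space of dimension at most $L$, and they satisfy (2) for the closed convex set $\Pi\mathcal C$. Theorem 3 gives $v_n(r,H,\mathcal C)\le18\,\rho_n(L)$, which completes the proof of Theorem 2. ∎
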